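\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\Or}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\textbf{Drift Theory Beyond Smooth Functions:\\
An Exact Criterion for Linear Convergence of the (1+1)-ES\\
with 1/5 Success Rule}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask on which nonsmooth functions the (1+1) Evolution Strategy with one-fifth success rule converges linearly. We consider Lipschitz functions that grow at a linear rate along rays from the optimum. Magnifying such a function away from its optimum reveals its ridges. For semialgebraic functions we prove that three statements are equivalent: the expected hitting time is logarithmic, uniformly in the initial state; the potential function known from the sphere has negative drift after a bounded correction; and no ridge has a stationary success rate of $1/5$ or less. Hence drift analysis can prove the runtime bound whenever it is true. On piecewise linear homogeneous functions the criterion is decidable, and its violation means premature convergence with probability one, unless a rate equals $1/5$ exactly. The criterion is also sufficient on convex functions. From this we deduce that the one-fifth rule converges linearly on every norm, however sharp its corners, once the step size factor is large enough, while every fixed factor fails on some norm in the plane.
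\end{abstract}

\section{Introduction}

A drift proof bounds a hitting time by exhibiting a potential that decreases in expectation in every state. Akimoto, Auger, and Glasmachers \cite{AAG} carried this method over to continuous optimization. They showed that the (1+1)-ES with one-fifth success rule needs $\Theta(d\log(1/\epsilon))$ iterations to reach precision $\epsilon$ on the $d$-dimensional sphere function. Their theorem has since been extended to ever larger classes of functions, each time under a sufficient condition.

In this work we look for the boundary of this development. On which functions is such a runtime bound true? And can drift analysis prove it whenever it is true? We answer both questions for a large class of nonsmooth unimodal functions.

\paragraph{The (1+1)-ES}
We study Algorithm~\ref{algo}, exactly as in \cite{AAG}. Its state consists of a search point $m_t$ and a step size $\sigma_t$. Its only parameter is the factor $\alpha>1$. If a step succeeds with probability $p$, then the expected change of $\log\sigma_t$ is
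\begin{equation}\label{eq:fifth}
\tfrac14\,(5p-1)\log\alpha \enspace.
\end{equation}
We place the optimum at the origin and write $T_\epsilon=\min\{t:\|m_t\|\le\epsilon\}$.

\begin{algorithm}[h]
\caption{(1+1)-ES with $1/5$ success rule}\label{algo}
\KwIn{$f:\R^d\to\R$, $m_0\in\R^d$, $\sigma_0>0$, $\alpha>1$}
\For{$t=0,1,2,\dots$}{
draw $z_t\sim\mathcal N(0,I)$\;
\eIf{$f(m_t+\sigma_tz_t)\le f(m_t)$}
{$m_{t+1}\leftarrow m_t+\sigma_tz_t$, \quad $\sigma_{t+1}\leftarrow\alpha\,\sigma_t$\;}
{$m_{t+1}\leftarrow m_t$, \quad $\sigma_{t+1}\leftarrow\alpha^{-1/4}\sigma_t$\;}
}
\end{algorithm}

\paragraph{Drift Analysis at a Kink}
On a smooth function a very small step succeeds with probability close to $1/2$, so a step size that is too small recovers. At a kink the success probability can be below $1/5$ for all step sizes, and this argument breaks down. That alone does not mean that the algorithm fails. The search point is almost never exactly on the kink, and its distance from the kink evolves together with the step size. What matters is the success rate of this joint process in equilibrium. We show that these equilibrium rates, taken over the ridges of the function, decide the question (Theorem~\ref{thm:main}).

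The rates depend on $\alpha$, and the effect is strong. Success probabilities at the corners of a norm can be arbitrarily close to zero. Still, with a large enough $\alpha$ the algorithm converges linearly on every norm (Theorem~\ref{thm:convex}). In the other direction, for every $\alpha$ there is a norm on $\R^2$ on which it converges to a non-optimal point almost surely, from every non-optimal start (Corollary~\ref{cor:examples}).

\paragraph{Related work}
Runtime bounds for a variant of the algorithm go back to J\"agersk\"upper \cite{Jag}. Auger and Hansen \cite{AH} proved linear convergence on continuously differentiable homogeneous functions through the stability of a normalized Markov chain. The potential of \cite{AAG} was adapted to smooth strongly convex functions in \cite{MA,MFSA}. Recent results cover smooth nonconvex functions \cite{He} and non-elitist strategies on smooth functions \cite{TAH,Gis}.

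Closest to our work are \cite{AAGM} and \cite{Gla}. Both admit kinks, provided that the success probability of small steps stays above the target rate. For the ridge $x_1+a|x_2|$, Glasmachers \cite{Gla} obtains a sufficient condition on the opening angle, and he refers to simulations for the failure at large $a$. Premature convergence at corners has long been observed \cite{Sch}. Equilibria of the normalized distance to a linear constraint were studied in \cite{AB,CAH}. We are not aware of an earlier condition that is both necessary and sufficient, or of a proof of linear convergence for this algorithm that admits corners with success probability below $1/5$.

We borrow several ideas from other fields. Theorem~\ref{thm:corrector} is the average Lyapunov function argument of stochastic persistence theory \cite{BS}. Deciding stability through chains induced on faces is classical for random walks in orthants \cite{FMM}. Markov chains on magnifications of an object appear in the work of Furstenberg \cite{Fur}, and our induction over ridges follows Federer's dimension reduction \cite{Fed}.

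\paragraph{Outline}
Section~\ref{sec:drift} provides the generic drift tools. Section~\ref{sec:ridges} reduces the behavior of small step sizes to success rates on ridges, and it estimates these rates. In Section~\ref{sec:potential} we construct the potential and obtain the criterion and its consequences. The proofs are collected in the appendix.

\paragraph{Notation}
Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, and $z$ is a standard normal vector. We write $\log^+=\max\{\log,0\}$. A function is semialgebraic if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Stationary distributions are probability measures.

\section{Additive Drift with a Bounded Correction}\label{sec:drift}

We turn drift into hitting times with the following result.

\begin{theorem}[{\cite[Theorem 1]{AAG}}]\label{thm:AAG}
Let $X_t$ be integrable and adapted to $\mathcal F_t$, with $X_0=x_0>\beta$. If there are $A,B>0$ with $\E[\max\{X_{t+1}-X_t,-A\}\mid\mathcal F_t]\le-B$ for all $t$, then the first time at which $X_t\le\beta$ has expectation at most $(x_0-\beta+A)/B$.
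\end{theorem}

Our natural potential will have the right drift only on average over a long run. On a compact state space this defect can be repaired.

Let $x_{t+1}=G(x_t,z_t)$ be a Markov chain on a compact metric space $\X$, and let $S_n=\sum_{t<n}c(x_t,z_t)$ for a measurable real function $c$. We assume:
\begin{itemize}
\item[(R)] For every $x$ and almost every $z$, the maps $G(\cdot,z)$ and $c(\cdot,z)$ are continuous at $x$. Moreover $|c(x,z)|\le C(1+\|z\|)$ for a constant $C$.
\end{itemize}
The \emph{rate} of $S$ under a stationary distribution $\mu$ is $\int\E[c(x,z)]\,\mu(dx)$. The function $w_n(x)=\frac1n\sum_{j<n}\E_x[S_j]$ satisfies
\begin{equation}\label{eq:corrector}
\E\big[c(x,z)+w_n(G(x,z))\big]-w_n(x)=\tfrac1n\,\E_x[S_n]\enspace.
\end{equation}
Thus it converts drift over $n$ steps into drift over one step.

\begin{theorem}[Drift from stationary rates]\label{thm:corrector}
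Assume (R). Then $x\mapsto\E_x[S_n]$ is continuous, and for $b\in\R$ the following are equivalent.
\begin{enumerate}
\item[(i)] The rate of $S$ is less than $b$ under every ergodic stationary distribution.
\item[(ii)] For some $n$ it holds $\max_x\E_x[S_n]<bn$.
\item[(iii)] For some continuous $w$ it holds $\max_x\big(\E[c(x,z)+w(G(x,z))]-w(x)\big)<b$.
\end{enumerate}
In this case, for every $\eta>0$ there is a constant $D$ such that
\begin{equation}\label{eq:envelope}
\Pr\nolimits_x\big(S_t\le bt+D\text{ for all }t\big)\ge1-\eta\qquad\text{for all }x\in\X\enspace.
\end{equation}
\end{theorem}

By (ii), the conditions persist if $b$ is decreased slightly.

\section{Success Rates on Ridges}\label{sec:ridges}

Fix $\kappa\ge1$. We call $f:\R^d\to\R$ \emph{admissible} if $f(0)=0$ and
\[
|f(x)-f(y)|\le\kappa\|x-y\|,\qquad f(\lambda x)-f(x)\ge(\lambda-1)\|x\|\qquad\text{for all }x,y\text{ and }\lambda\ge1\enspace.
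\]
Then $\|x\|\le f(x)\le\kappa\|x\|$. The algorithm does not notice strictly increasing transformations of $f$. Up to such a transformation, the class contains all positively homogeneous functions that are positive and locally Lipschitz outside the origin. It also contains every convex $F$ with
\begin{equation}\label{eq:growth}
c_1\|x\|^\nu\le F(x)\le c_2\|x\|^\nu\qquad(c_1>0,\ \nu\ge1)\enspace,
\end{equation}
for which we take a multiple of $F^{1/\nu}$. Examples are all norms and all smooth strongly convex functions.

\subsection{Views and Blow-ups}

The \emph{view} of a function $f$ from the state $(m,\sigma)$ is
\[
f_{m,\sigma}(y)=\frac{f(m+\sigma y)-f(m)}{\sigma}\enspace.
\]
Views lie in the space $\Lip$ of $\kappa$-Lipschitz functions vanishing at the origin. With locally uniform convergence, $\Lip$ is compact and metrizable. The views $f_{m_t,\sigma_t}$ form a Markov chain: from $g$ it moves to $g_{z,\alpha}$ if $g(z)\le0$, and to $g_{0,\alpha^{-1/4}}$ otherwise.

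A \emph{blow-up} of an admissible $f$ is a limit of views $f_{m_n,\sigma_n}$ with $\sigma_n/\|m_n\|\to0$. The set $\Bl(f)$ of blow-ups describes what the algorithm sees when its step size is far too small. We call $g\in\Lip$ \emph{sloped} if there is a unit vector $v$ with $g(y+\tau v)\ge g(y)+\tau$ for all $y$ and all $\tau\ge0$. A \emph{family} is a closed set of sloped functions that contains all views of its members. The set $\Sl$ of all sloped functions is a family.

\begin{lemma}\label{lem:basic}
Let $f$ be admissible and put $\omega=(3\kappa)^{-d}$.
\begin{enumerate}
\item The set $\Bl(f)$ is a family.
\item For $g\in\Sl$ and $\delta>0$ it holds $\Pr(|g(z)|\le\delta)\le\delta$ and $\Pr(g(z)\le0)\ge\omega$. On $f$, every step fails with probability at least $\omega$.
\item On a family, the chain of views together with $S_t=\log(\sigma_t/\sigma_0)$ satisfies (R).
\end{enumerate}
\end{lemma}

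A family is \emph{expanding} if the mean success probability exceeds $1/5$ under each of its stationary distributions. By \eqref{eq:fifth}, this means that $\log\sigma_t$ always has a positive rate. A priori this is a condition on measures on a function space. Our next goal is to reduce it to simple finite-dimensional objects.

\subsection{Reduction to Ridges}

The \emph{axis} of $g\in\Lip$ is the linear subspace
\[
L(g)=\{v:\ g(y+\tau v)=g(y)+\tau g(v)\text{ for all }y\in\R^d,\ \tau\in\R\}\enspace.
\]
All views of $g$ have the same axis. A \emph{cone} is a sloped function with $g(\lambda y)=\lambda g(y)$ for $\lambda>0$. A \emph{ridge} is a cone that does not vanish identically on its axis. Examples are sloped linear functions and $x_1+a|x_2|$.

Run the algorithm on a cone $g$, and let $\Pi$ be the orthogonal projection onto $L(g)^\perp$. The view depends only on the normalized offset from the axis,
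\[
Y_t=\Pi m_t/\sigma_t\enspace,
\]
and $Y_t$ is a Markov chain. Let $\Or_\infty(g)$ be the set of limits of $g_{y_n,1}$ with $\|\Pi y_n\|\to\infty$. Let $\Or(g)$ consist of these limits and of all views of $g$. Both sets are families.

\begin{lemma}\label{lem:cone}
Let $g$ be a cone.
\begin{enumerate}
\item If $g$ is a ridge, then $Y_t$ has at most one stationary distribution. If $g$ is not a ridge, then the mean success probability exceeds $1/5$ under every stationary distribution of $Y_t$.
\item If $\Or_\infty(g)$ is expanding, then $Y_t$ has a stationary distribution. If moreover the mean success probability exceeds $1/5$ under every such distribution, then $\Or(g)$ is expanding.
\end{enumerate}
\end{lemma}

If the chain of a ridge $g$ has a stationary distribution $\pi$, then we define the \emph{stationary success rate}
\[
p(g)=\int\Pr\big(g(y+z)\le g(y)\big)\,\pi(dy)\enspace.
\]
The ridge is \emph{blocking} if $\pi$ exists and $p(g)\le1/5$. For a linear function $p(g)=1/2$.

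The reduction needs some regularity. We call $h\in\Lip$ \emph{asymptotically conical} if $h_{0,\sigma}$ converges as $\sigma\to\infty$, and if $\nabla h(x)\cdot x-h(x)=o(\|x\|)$ as $\|x\|\to\infty$ outside a null set. An admissible function is \emph{regular} if all its blow-ups are asymptotically conical.

\begin{lemma}\label{lem:regular}
\begin{enumerate}
\item Convex members and semialgebraic members of $\Lip$ are asymptotically conical.
\item The blow-ups of a semialgebraic admissible function are semialgebraic. If $F$ is convex and satisfies \eqref{eq:growth}, then a multiple of $F^{1/\nu}$ is admissible for some $\kappa$ and has convex blow-ups. So all these functions are regular.
\item Let $h$ be asymptotically conical, $m_n\in L(h)^\perp$, $\|m_n\|\to\infty$, and $\sigma_n/\|m_n\|\to0$. Then the axis of every limit of $h_{m_n,\sigma_n}$ strictly contains $L(h)$.
\end{enumerate}
\end{lemma}

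The following proposition is the central structural step. Every equilibrium in which the step size fails to grow can be traced back to a ridge.

\begin{proposition}\label{prop:reduction}
A family of asymptotically conical functions is expanding if and only if it contains no blocking ridge. If it is not expanding, then it contains a blocking ridge $g$ for which $\Or_\infty(g)$ is expanding.
\end{proposition}

The rates can therefore be examined in order of decreasing axis dimension, starting with linear functions. As long as no blocking ridge has been met, Lemma~\ref{lem:cone} guarantees that the next rate exists.

\subsection{Two Estimates}

\begin{proposition}\label{prop:large}
If $\alpha\ge\alpha_0(d,\kappa):=\big(10^7d^2\kappa^2(3\kappa)^d\big)^{12}$, then no convex ridge is blocking.
\end{proposition}

The reason is an asymmetry between scales. After a success the search point is random at the scale of the step, so the function almost always looks linear at the next smaller step size. The step size therefore keeps returning to large values. One success there carries the search point far from the kink, while the way back takes very many small steps.

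For fixed $\alpha$, steep ridges have the opposite effect. We abbreviate
\[
\Gamma=\frac{\alpha}{1-\alpha^{-1/4}}\enspace.
\]

\begin{proposition}\label{prop:steep}
Let $g(x)=x_1+N(x_\perp)$, where $x_\perp=(x_2,\dots,x_d)$ and $N$ is a norm. Suppose that for every $y$ the density of $g(y+z)$ is bounded by a constant $\beta<1/(\sqrt2\,\Gamma)$. Then there is a constant $C$ such that every run on $g$ satisfies $\E\big[\sum_t\sigma_t\big]\le C\big(N(m_{0,\perp})+\sigma_0\big)$.
\end{proposition}

\section{Potential and Hitting Time}\label{sec:potential}

\subsection{Potential Function}

For $m\ne0$ we consider potentials of the form
\begin{equation}\label{eq:V}
V(m,\sigma)=\log\|m\|+\Big|\log\frac{\sigma}{\|m\|}\Big|+w(m,\sigma)\enspace,
\end{equation}
where $w\ge0$ is bounded and measurable. The first two terms measure the distance to the optimum and the mismatch of the step size. Up to a bounded difference, they are the potential of \cite{AAG} with weight one on the mismatch. The term $w$ accounts for the position relative to nearby kinks. We say that $V$ has \emph{negative drift} if there is $B>0$ such that in every state with $m_t\neq0$
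\[
\E\big[V(m_{t+1},\sigma_{t+1})-V(m_t,\sigma_t)\mid m_t,\sigma_t\big]\le-B\enspace.
\]

\begin{proposition}\label{prop:potential}
Let $f$ be admissible. A potential \eqref{eq:V} with negative drift exists if and only if $\Bl(f)$ is expanding. In this case $\limsup_t\frac1t\log\|m_t\|\le-B$ almost surely, and there is a constant $C$ such that
\begin{equation}\label{eq:bound}
\E[T_\epsilon]\le C\Big(1+\log\frac{\|m_0\|}{\epsilon}+\Big|\log\frac{\sigma_0}{\|m_0\|}\Big|\Big)
\qquad\text{for all }\sigma_0>0\text{ and }\|m_0\|>\epsilon>0\enspace.
\end{equation}
\end{proposition}

\subsection{The Criterion}

A blocking ridge in $\Bl(f)$ is only a limit object. It need not coincide with $f$ anywhere, and its rate may be exactly $1/5$. For semialgebraic functions it nevertheless delays the algorithm too much.

\begin{proposition}\label{prop:necessary}
Let $f$ be admissible and semialgebraic. If $\Bl(f)$ contains a blocking ridge, then \eqref{eq:bound} is false for every $C$.
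\end{proposition}

We can now state the main result.

\begin{theorem}[Criterion for linear convergence]\label{thm:main}
Let $f$ be admissible and semialgebraic, and let $\alpha>1$. The following are equivalent.
\begin{enumerate}
\item[(a)] No blow-up of $f$ is a blocking ridge.
\item[(b)] Some potential of the form \eqref{eq:V} has negative drift.
\item[(c)] The expected hitting time satisfies \eqref{eq:bound} for some constant $C$.
\end{enumerate}
For every regular admissible $f$, statements (a) and (b) are equivalent, and they imply (c) as well as almost sure linear convergence.
\end{theorem}

The theorem covers polyhedral norms, the spectral and nuclear norms, and nonconvex piecewise polynomial functions alike. The implication from (c) to (b) says that drift analysis is complete on this class. For smooth strongly convex functions and continuously differentiable homogeneous functions all blow-ups are linear, so (a) holds for every $\alpha$.

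\subsection{Convex Functions}

\begin{theorem}\label{thm:convex}
Let $f$ be admissible with convex blow-ups, and let $\alpha\ge\alpha_0(d,\kappa)$. Then the algorithm converges linearly almost surely, and \eqref{eq:bound} holds. In particular, this is true for all sufficiently large $\alpha$ on every norm, and on every convex function satisfying \eqref{eq:growth}.
\end{theorem}

The constant in \eqref{eq:bound} comes from compactness and carries no information about the dimension. When a bounded number of smooth pieces meet, we also recover the scaling known from the sphere. Let $\mathcal M_k$ be the set of functions $\max_{i\le k}(\xi_i\cdot y-c_i)$ on $\R^k$ with $\min_ic_i=0$, $\|\xi_i\|\le\kappa$, and $\xi_i\cdot v\ge1$ for a common unit vector $v$. This is a family in dimension $k$.

\begin{theorem}\label{thm:dimension}
Let $2\le k\le d$ and $F=\max_{i\le k}F_i$, where the $F_i$ are $C^2$ with $F_i(0)=0$, $\nabla F_i(0)=0$, and $I\preceq\nabla^2F_i\preceq\kappa I$. Suppose that $\mathcal M_k$ contains no blocking ridge, which is the case for $\alpha\ge\alpha_0(k,\kappa)$. Then for $\|m_0\|>\epsilon$
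\[
\E[T_\epsilon]\le C\Big(d+d\log\frac{\|m_0\|}{\epsilon}+\Big|\log\frac{\sigma_0}{\|m_0\|}\Big|\Big)\enspace,
\]
where $C$ depends only on $k$, $\kappa$, and $\alpha$.
\end{theorem}

\subsection{Piecewise Linear Functions}

We call an admissible function \emph{polyhedral} if it is built from finitely many linear forms by maxima and minima. It need not be convex. Near each point $x$ it has the form $f(x+y)=f(x)+f^x(y)$ with a positively homogeneous \emph{tangent function} $f^x$, and only finitely many different $f^x$ occur. Here the criterion becomes a finite test, and the alternative to linear convergence is as bad as possible.

\begin{theorem}[Dichotomy]\label{thm:polyhedral}
Let $f$ be polyhedral. The ridges in $\Bl(f)$ are exactly the functions $f^x$ with $x\ne0$. Suppose that none of them has stationary success rate exactly $1/5$.
\begin{enumerate}
\item If none of them is blocking, then the algorithm converges linearly almost surely, and \eqref{eq:bound} holds.
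\item Otherwise, for all $m_0\ne0$ and $\sigma_0>0$, almost surely $\sigma_t$ tends to zero geometrically and $m_t$ converges to a non-optimal point.
\end{enumerate}
For rational $\alpha$ and rational linear forms, there is an algorithm that decides which case holds.
\end{theorem}

\begin{corollary}\label{cor:examples}
Let $\alpha>1$, $m_0\ne0$, and $\sigma_0>0$.
\begin{enumerate}
\item On the norm $|x_1|+a|x_2|$ on $\R^2$ with $a\ge1.2\,\Gamma$, the search point converges to a non-optimal point almost surely.
\item There is an absolute constant $C$ such that on $\|x\|_1$ in dimension $d\ge C\,\Gamma^2$ the search point converges to a non-optimal point with positive probability. Hence $\E[T_\epsilon]=\infty$ for small $\epsilon$.
\end{enumerate}
\end{corollary}

For large $a$, the algorithm thus fails on $|x_1|+a|x_2|$ for all $2\le\alpha\le a/8$, and it converges linearly once $\alpha$ exceeds a fixed power of $a$.

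\section{Discussion and Conclusion}

We have characterized the semialgebraic admissible functions on which the (1+1)-ES with one-fifth success rule has a uniformly logarithmic expected hitting time. The familiar requirement that the step size grow on linear functions turns out to be the first of a hierarchy of tests, one for each ridge. Passing all of them is necessary and sufficient. Markov chain analysis and drift analysis have complementary roles in this result: the stationary distributions determine whether the bound holds, and a potential certifies it.

The results also change the usual explanation of premature convergence. A corner with success probability below $1/5$ does not by itself defeat the rule, since the outcome depends on $\alpha$. Our value of $\alpha_0$ is far too large to serve as a parameter recommendation, and we have not tried to optimize it.

Several questions remain open. At a rate of exactly $1/5$ we show that \eqref{eq:bound} fails, but we do not determine the almost sure behavior. Necessity of the criterion is proved only for semialgebraic functions, and linear scaling in $d$ only for a bounded number of pieces. Finally, it is natural to look for the corresponding hierarchy for non-elitist strategies and for covariance matrix adaptation.

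\section*{Appendix}

A prime marks a quantity after one iteration. We use two standard facts.
\begin{itemize}
\item[(M)] Let $M_t$ be a martingale with $M_0=0$ whose increments have second moments at most $K$. The H\'ajek--R\'enyi--Chow inequality gives $\Pr(\exists t:|M_t|\ge\eta t+D)\le K/(\eta D)$ for $\eta,D>0$. In particular $M_t/t\to0$ almost surely.
\item[(C)] Consider two additive functionals of a stationary ergodic chain, each with increments that are integrable or of one sign. If they differ by $\psi(x_t)-\psi(x_0)$ for a finite measurable $\psi$, then their rates agree. This follows from the ergodic theorem, because $\psi(x_t)/t\to0$ in probability.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:corrector}]
By (R) and dominated convergence, the chain is Feller and $\bar c(x)=\E[c(x,z)]$ is continuous. Hence $\E_x[S_n]$ and $w_n$ are continuous.

If (ii) fails, choose $y_n$ with $\E_{y_n}[S_n]\ge bn$. Let $\mu_n$ be the average of the laws of $x_0,\dots,x_{n-1}$ for the start $y_n$. Any weak limit point $\mu$ is stationary and satisfies $\int\bar c\,d\mu\ge b$. The same holds for one of its ergodic components. So (i) implies (ii). Equation~\eqref{eq:corrector} shows that (ii) implies (iii), and integrating (iii) gives (i).

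Let $b_1<b$ be the maximum in (iii). Then $S_t\le b_1t+2\max|w|+M_t$, where $M_t$ is the martingale part of $S_t+w(x_t)$. Now (M) yields \eqref{eq:envelope}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
1. The set $\Bl(f)$ is closed by a diagonal argument. It contains the views of its members because $(f_{m,\sigma})_{y,\tau}=f_{m+\sigma y,\sigma\tau}$. Let $f_{m_n,\sigma_n}\to g$ with $\sigma_n/\|m_n\|\to0$ and, along a subsequence, $m_n/\|m_n\|\to v$. Moving radially outward from $m_n+\sigma_ny$ by the distance $\sigma_n\tau$ raises $f$ by at least $\sigma_n\tau$. The direction of this move tends to $v$, so $g$ is sloped.

2. On each line parallel to $v$, the set $\{|g|\le\delta\}$ is an interval of length at most $2\delta$. Its Gaussian measure is at most $\delta$. Next, write $z=-\tau v+y$ with $y\perp v$. If $\tau>\kappa\|y\|$, then $g(z)<0$. These $z$ form a circular cone whose intersection with the unit ball contains a ball of radius $1/(1+\sqrt{1+\kappa^2})\ge1/(3\kappa)$. So this cone has probability at least $\omega$. On $f$, the corresponding cone around the outward radial direction consists of failures.

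3. If $g(z)\ne0$, then the acceptance decision is constant near $g$, and taking a view is continuous.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
1. Let $g$ be a ridge. Whatever the value of $\Pi z$, the step is accepted if $g(z-\Pi z)$ is sufficiently negative. Hence the law of $Y'$ dominates an everywhere positive density on $L(g)^\perp$, and so does every stationary distribution. Distinct ergodic distributions are mutually singular, so there is at most one stationary distribution.

If $g$ is not a ridge, then $g(m_t)=\sigma_tg(Y_t)$. The set $\{g(Y)<0\}$ is absorbing and is entered from every state with positive probability. It therefore has full measure under every stationary distribution. On this set the increments of $\log|g(m_t)|$ are nonnegative, and they are positive with positive probability. By (C), $\log\sigma_t$ has a positive rate under every ergodic stationary distribution.

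2. We introduce a compactification that is used again below. Put
\[
\rho=\sigma+\|\Pi m\|,\qquad u=\Pi m/\rho,\qquad s=\sigma/\rho=1-\|u\|\enspace,
\]
and let $\X_g$ be the closure of the set of pairs $(g_{m,\sigma},u)$. With the success indicator $\chi$ we have
\[
\frac{\rho'}{\rho}=s\,\frac{\sigma'}{\sigma}+\|u+s\chi\Pi z\|,\qquad
u'=\frac{\rho}{\rho'}\,(u+s\chi\Pi z),\qquad
\Big|\log\frac{\rho'}\rho\Big|\le\log\alpha+\log(1+\|z\|)\enspace.
\]
These formulas extend the chain and the increments of $\log\rho_t$ and $\log\sigma_t$ to $\X_g$, and (R) holds. The space splits into two invariant parts, and each ergodic distribution lives on one of them.
\begin{itemize}
\item[(I)] The part $s>0$ is a copy of the chain $Y_t$. By (C), $\log\rho_t$ and $\log\sigma_t$ have the same rate there.
\item[(II)] On the part $s=0$ the increments of $\log\rho_t$ vanish, and the view lies in $\Or_\infty(g)$.
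\end{itemize}
Let $\Or_\infty(g)$ be expanding. If $Y_t$ had no stationary distribution, then all rates of $\log(\rho_t/\sigma_t)$ would be negative. By \eqref{eq:envelope} this contradicts $\rho_t\ge\sigma_t$. Under the additional hypothesis, all rates of $\log\sigma_t$ on $\X_g$ are positive. Condition (ii) of Theorem~\ref{thm:corrector} for $-\log\sigma_t$ involves only the view, and the views in $\X_g$ make up $\Or(g)$. So $\Or(g)$ is expanding.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
We use basic properties of semialgebraic sets from \cite{BCR}.

1. In both cases $h(\sigma y)/\sigma$ is bounded and eventually monotone in $\sigma$. It converges pointwise, hence locally uniformly, to a positively homogeneous function $g$. For convex $h$ we have $h(x)\le\nabla h(x)\cdot x\le h(2x)-h(x)$, and both bounds equal $g(x)+o(\|x\|)$.

A semialgebraic $h$ is $C^1$ on an open semialgebraic set of full measure. Suppose that the points of this set with $|\nabla h(x)\cdot x-h(x)|\ge\eta\|x\|$ form an unbounded set. It then contains a semialgebraic curve $x(r)$ with $\|x(r)\|=r$, which is $C^1$ for large $r$. Semialgebraic functions of one variable have limits, so l'H\^opital's rule applies. It shows that $\dot x(r)$ and $x(r)/r$ have the same limit, and that $\nabla h(x(r))\cdot\dot x(r)$ and $h(x(r))/r$ have the same limit. Since $\nabla h$ is bounded, this is a contradiction.

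2. If $\phi(\theta,y)$ is semialgebraic and $\phi(\theta_n,\cdot)$ converges pointwise, then the limit is semialgebraic. This is a consequence of the Marker--Steinhorn theorem \cite{MS}; see \cite{vdD}. We apply it with $\theta=(m,\sigma)$.

Under \eqref{eq:growth}, the subgradients of $F$ at $x$ have norm $O(\|x\|^{\nu-1})$ and radial component at least $F(x)/\|x\|$. So a multiple $f$ of $F^{1/\nu}$ is admissible. As $\sigma/\|m\|\to0$ we have $F(m+\sigma y)/F(m)\to1$ locally uniformly. By the mean value theorem, $f_{m,\sigma}$ equals a positive multiple of the convex function $F_{m,\sigma}$ up to a factor $1+o(1)$.

3. The axis of the limit clearly contains $L(h)$. We may assume $m_n/\|m_n\|\to u\in L(h)^\perp$. For bounded $y$, the points $x=m_n+\sigma_ny$ tend to infinity and $x/\|x\|\to u$, uniformly. Hence the derivative of $h_{m_n,\sigma_n}$ in the direction $u$ tends to the constant $\lim_\sigma h_{0,\sigma}(u)$, essentially uniformly on bounded sets. Thus $u$ belongs to the axis of the limit.
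\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
The stationary distribution of a blocking ridge induces one on its views, so a family containing such a ridge is not expanding.

Conversely, let $\K$ not be expanding. The sets $\K_j=\{h\in\K:\dim L(h)\ge j\}$ are families; they are closed by compactness of the Grassmannian. Let $j$ be maximal such that $\K_j$ is not expanding. Then $\K_j$ carries an ergodic distribution under which $\log\sigma_t$ has a nonpositive rate. By the ergodic theorem there is $h\in\K_j$ such that the run on $h$ from $(0,1)$ satisfies
\begin{equation}\label{eq:nogrowth}
\lim_{t\to\infty}\tfrac1t\log\sigma_t\le0\quad\text{almost surely}\enspace.
\end{equation}
The cone $g=\lim_{\sigma\to\infty}h_{0,\sigma}$ lies in $\K_j$. By Lemma~\ref{lem:regular}.3 we have $\Or_\infty(g)\subset\K_{j+1}$, so $\Or_\infty(g)$ is expanding. We claim that $g$ is a blocking ridge.

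Suppose not. Then $\Or(g)$ is expanding by Lemma~\ref{lem:cone}. So is $\mathcal A=\Or(g)\cup\K_{j+1}$, since an ergodic distribution on $\mathcal A$ lives on one of the two families. For $\tilde h\in\Sl$ let $\phi(\tilde h)$ be the expectation of $\frac1n\log(\sigma_n/\sigma_0)$ when the initial view is $\tilde h$. By Theorem~\ref{thm:corrector}, $\phi$ is continuous, and we can fix $n$ and $b>0$ with $\phi>2b$ on $\mathcal A$.

Every limit of views $h_{m_i,\sigma_i}$ with $\sigma_i\to\infty$ lies in $\mathcal A$. Indeed, we may take $m_i\in L(h)^\perp$. If $m_i/\sigma_i$ has a bounded subsequence, then the limit is a view of $g$. Otherwise it lies in $\K_{j+1}$ by Lemma~\ref{lem:regular}.3. By compactness there is thus an $R$ such that $\phi(h_{m,\sigma})\ge2b$ for all $m$ and all $\sigma\ge R$.

By \eqref{eq:corrector}, the sum of $\log\sigma_t$ and a bounded function of the view has drift at least $2b$ whenever $\sigma_t\ge R$. By (M) and induction on $t$, a run on $h$ with sufficiently large initial step size satisfies $\sigma_t\ge Re^{bt}$ for all $t$ with probability at least $1/2$. The run from $(0,1)$ reaches such a step size with positive probability, because each step succeeds with probability at least $\omega$. This contradicts \eqref{eq:nogrowth}.
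\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Suppose that $g$ is a convex blocking ridge. Its subgradients have norm between $1$ and $\kappa$. Put $\eta=1/(100\sqrt d)$ and $q=\alpha^{1/12}\ge10\sqrt d$. We start the run with $\sigma_0=1$ and with $Y_0$ stationary. Then $\sigma_t$ is always an integer power of $q^3$, and $(Y_t,z_t)$ is ergodic by Lemma~\ref{lem:cone}.1.

\emph{The scale of linearity.}
Let $r(x)\in[0,\infty]$ be the largest radius such that any two subgradients at points of the open ball of that radius around $x$ differ by at most $\eta$. Suppose that $r(m)\ge q\sigma$, and let $\xi$ be a subgradient at $m$. For $\|z\|<10\sqrt d$ we have $g(m+\sigma z)-g(m)\le\sigma(\xi\cdot z+0.1)$. Since $\Pr(\xi\cdot z\le-0.1)\ge0.46$ and $\Pr(\|z\|\ge10\sqrt d)\le0.01$, the success probability is at least $0.45$. In particular $r$ is not identically infinite. Hence it is finite and $1$-Lipschitz, and $r(m_t)=\sigma_tr(Y_t)$.

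We claim that for all $m$, $\sigma$, and $\delta>0$,
\begin{equation}\label{eq:tube}
\Pr\big(r(m+\sigma z)<\delta\sigma\big)\le K\delta,\qquad K=9\pi\kappa^2\sqrt d/\eta^2\enspace.
\end{equation}
By scaling let $\sigma=1$. Put $\tau=3\sqrt{2\pi}\,\kappa\delta/\eta$ and $e(x)=\E[g(x+\tau z)]-g(x)$, which is nonnegative by Jensen's inequality. If $r(x)<\delta$, then there are subgradients $\xi_1,\xi_2$ at points within distance $\delta$ of $x$ with $\|\xi_1-\xi_2\|>\eta$. They give $g(x+y)-g(x)\ge\max_i\xi_i\cdot y-2\kappa\delta$, and therefore $e(x)\ge\tau\eta/\sqrt{2\pi}-2\kappa\delta=\kappa\delta$. On the other hand,
\[
\E[e(m+z)]=\E\big[g\big(m+\sqrt{1+\tau^2}\,z\big)-g(m+z)\big]\le\kappa\tau^2\sqrt d/2\enspace.
\]
Markov's inequality proves \eqref{eq:tube}. In particular $r(m_t)>0$ from the first success on, and by stationarity $r(Y_0)>0$ almost surely.

\emph{Large step sizes are frequent.}
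Call $\sigma$ small if $r(m)\ge q\sigma$, large if $r(m)<q^{-2}\sigma$, and medium otherwise. Since $p(g)\le1/5$, the stationary probability of a small step size is at most $0.2/0.45=4/9$. A failure makes a medium step size small. A success with $\|z\|<q$ makes it large, because then $r(m')<2q\sigma=2q^{-11}\sigma'$. So a medium step size stays medium with probability at most $0.01$, and its stationary probability is at most $1/1.99$. Hence the step size is large with stationary probability at least $1-4/9-1/1.99>1/20$.

\emph{A staircase potential.}
Let $H:\R\to\R$ be the continuous function that equals $j$ on $[3j-1,3j+1]$ for each integer $j$ and has slope one in between. Write $\hat H(r)=H(\log_qr)$. Consider a step with $\sigma=q^{3j}$. Let $r=r(m)$ and $\tilde r=r(m+\sigma z)$, and put
\[
\lambda=\log_q^+\frac{\sigma}{q\tilde r}+\log_q\Big(1+\frac{\|z\|}{q}\Big)\enspace.
\]
The function $\hat H$ is constant on $[\sigma/q,q\sigma]$, so $\hat H(\tilde r)\ge\hat H(\max\{\tilde r,q\sigma\})-\log_q^+(\sigma/(q\tilde r))$. The Lipschitz property of $r$ gives $\max\{r,q\sigma\}\le(1+\|z\|/q)\max\{\tilde r,q\sigma\}$. Together,
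\[
\hat H(\tilde r)\ge\max\{\hat H(r),j\}-\lambda\enspace.
\]
For large $\sigma$ we have $\hat H(r)\le j-1$. Therefore $H_t=\hat H(r(m_t))$ satisfies
\[
H_{t+1}-H_t\ge\mathbf 1_{\{\sigma_t\text{ is large and step }t\text{ succeeds}\}}-\lambda_t\enspace.
\]
The right-hand side is a function of $(Y_t,z_t)$, and \eqref{eq:tube} gives $\E[\lambda_t]\le(K+\sqrt d)/q$. By the ergodic theorem and the choice of $\alpha_0$,
\[
\liminf_{t\to\infty}\frac{H_t}{t}\ge\frac{\omega}{20}-\frac{K+\sqrt d}{q}>0\enspace.
\]
However, $|3H_t-\log_q\sigma_t-\log_qr(Y_t)|\le1$. So $H_t/t$ tends in probability to $5p(g)-1\le0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steep}]
Let $Z=g_{m,\sigma}(z)$ and $P=\Pr(Z\le0)$. Write $Z=\zeta+D$, where $\zeta$ is the first coordinate of $z$. Then $D$ is independent of $\zeta$, and a success changes $N(m_\perp)$ by $\sigma D$. The density bound gives $\E[Z\mathbf 1_{\{Z\le0\}}]\le-P^2/(2\beta)$. With the standard normal density $\varphi$ we have $\E[-\zeta\mathbf 1_{\{Z\le0\}}]=\E[\varphi(D)]$. This is the value at zero of the continuous density of $Z$, hence at most $\beta$. Finally $\E[\sigma'-\sigma]\le\alpha\sigma(P-1/\Gamma)$. So the drift of $N(m_\perp)+\sqrt2\,\sigma/\alpha$ is at most
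\[
\sigma\Big(-\frac{P^2}{2\beta}+\beta+\sqrt2P-\frac{\sqrt2}{\Gamma}\Big)\le-\sigma\Big(\frac{\sqrt2}{\Gamma}-2\beta\Big)\enspace.
\]
This potential is nonnegative, and summing over $t$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:potential}]
Here we put $\rho=\sigma+f(m)$, $s=\sigma/\rho$, and $\Psi=2\log\rho-\log\sigma$. The function $\Psi$ differs from the first two terms of \eqref{eq:V} by a bounded amount. Let $\X_f$ be the closure of the pairs $(f_{m,\sigma},s)$ in $\Lip\times[0,1]$. From a pair $(g,s)$, with success indicator $\chi$,
\[
\frac{\rho'}{\rho}=1+s\Big(\frac{\sigma'}{\sigma}-1+\chi g(z)\Big),\qquad
s'=s\,\frac{\sigma'}{\sigma}\,\frac{\rho}{\rho'},\qquad
\Big|\log\frac{\rho'}{\rho}\Big|\le\log\alpha+\log(1+\kappa\|z\|)\enspace.
\]
The points of $\X_f$ with $s=0$ form the set $\Bl(f)\times\{0\}$. A point with $s>0$ is the limit of a sequence along which $m_n/\sigma_n\to y$ and $f_{0,\sigma_n}\to h$, with $h$ admissible. It is therefore the pair belonging to the state $(y,1)$ on $h$. The level sets of $h$ are null, since $h$ increases strictly along rays. So $g(z)\ne0$ almost surely at every point of $\X_f$. The chain and the increments of $\Psi$ and $\log\sigma$ thus extend to $\X_f$ and satisfy (R).

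The sets $s=0$, $s=1$, and $0<s<1$ are invariant. We determine the rates of $\Psi$ on each of them.
\begin{itemize}
\item For $s=0$ the increment of $\Psi$ is $-\log(\sigma'/\sigma)$. All rates are negative if and only if $\Bl(f)$ is expanding.
\item For $s=1$ the search point is the optimum of $h$. Every step fails, and the increment is $-\frac14\log\alpha$.
\item For $0<s<1$ we have $\Psi-\log h(m)=-\log(s(1-s))$. The increments of $\log h(m_t)$ are nonpositive, and they are negative with positive probability. By (C) all rates are negative.
\end{itemize}
If $\Bl(f)$ is expanding, then Theorem~\ref{thm:corrector}(iii) provides a potential \eqref{eq:V} with negative drift; adding a constant makes $w$ nonnegative. Conversely, negative drift gives an $n$ with $\E[\Psi_n-\Psi_0]\le-1$ for all initial states with $m_0\neq0$. By continuity this holds on all of $\X_f$, so $\Bl(f)$ is expanding.

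The increments of $V$ are bounded by a multiple of $1+\|z_t\|$, and $V\ge\log\|m\|$. Now (M) gives the almost sure statement. For large $A$ the truncated drift is at most $-B/2$, and Theorem~\ref{thm:AAG} with $\beta=\log\epsilon$ gives \eqref{eq:bound}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Let $g\in\Bl(f)$ be a blocking ridge, and assume \eqref{eq:bound}.

\emph{The initial state.}
For $\delta>0$ consider the set of $\theta\in(0,\delta]$ for which some $x\ne0$ satisfies
\[
|f_{x,\theta\|x\|}-g|\le\delta\quad\text{on the unit ball}\enspace.
\]
This set is nonempty. Since $g$ is semialgebraic, its supremum is a positive semialgebraic function of $\delta$. It therefore exceeds $\delta^k$ for some $k$ and all small $\delta$. Fix such $x$ and $\theta\ge\delta^k$, and put $\ell=\log(1/\delta)$.

We pass to the coordinates in which the objective is $h=f_{x,\theta\|x\|}$, and we start at the origin with step size $\delta^{1/2}$. In the original coordinates $|\log(\sigma_0/\|m_0\|)|\le(k+1)\ell$. Apply \eqref{eq:bound} with $\epsilon=\|x\|/2$ and Markov's inequality. With probability at least $3/4$, the run on $h$ leaves the unit ball within $O(\ell)$ iterations. These iterations fit into $J$ blocks of length $n=\lfloor\ell/(8\log\alpha)\rfloor$, where $J$ does not depend on $\delta$. Note that $\alpha^n\le\delta^{-1/8}$. We will show that the run is in fact likely to stay in the unit ball.

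\emph{Runs on the ridge.}
Let $\rho=\sigma+\|\Pi m\|$ as on $\X_g$. By (I), (II), and uniqueness of the stationary distribution, all rates of $\log\rho_t$ on $\X_g$ are nonpositive. Apply \eqref{eq:envelope} with $b=(\log\alpha)/J$. There is $D\ge\log2$, independent of $\delta$, such that every run on $g$ satisfies
\begin{equation}\label{eq:slow}
\rho_t\le e^D\alpha^{t/J}\rho_0\quad\text{for all }t
\end{equation}
with probability at least $1-1/(4J)$.

\emph{Comparison within a block.}
As $\delta\to0$, with probability $1-o(1)$ we have $\|z_t\|\le\ell$ in all $J$ blocks. If a block starts with $\sigma\le\delta^{3/4}$, then $\sigma\le\delta^{5/8}$ throughout the block. So $\rho$ grows by at most $(1+n\ell)\delta^{5/8}\le\delta^{1/2}$.

If a block starts with $\sigma>\delta^{3/4}$, then $\sigma\ge\delta^{7/8}$ throughout. We launch a run on $g$ from the same state with the same vectors $z_t$. By Lemma~\ref{lem:basic}.2, with probability at least $1-2n\delta^{1/8}$ the two values compared by this run differ by more than $2\delta$ in every step of the block. In that case both runs coincide as long as the samples lie in the unit ball.

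With probability at least $3/4-o(1)$, these events and \eqref{eq:slow} hold for all blocks. By induction over the iterations, $\max\{\rho,\delta^{1/2}\}$ then grows by a factor of at most $e^D\alpha^{n/J}$ per block. Hence $\sigma_t\le\rho_t\le e^{JD}\delta^{3/8}$, and all samples have norm at most $Jn\ell e^{JD}\delta^{3/8}<1$, which closes the induction. So the run stays in the unit ball with probability at least $3/4-o(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:convex}]
For regular $f$, Proposition~\ref{prop:reduction} shows that (a) holds if and only if $\Bl(f)$ is expanding. By Proposition~\ref{prop:potential} this is equivalent to (b), and it implies (c) and almost sure linear convergence. A semialgebraic $f$ is regular by Lemma~\ref{lem:regular}, and then (c) implies (a) by Proposition~\ref{prop:necessary}. If the blow-ups are convex, then $f$ is regular as well, and Proposition~\ref{prop:large} gives (a).
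\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
All constants depend only on $k$, $\kappa$, and $\alpha$. Put $\bar\sigma=d\sigma/\|m\|$ and
\[
g(y)=\max_i\Big(\frac{F_i(m)-F(m)}{\sigma\|m\|}+\frac{\nabla F_i(m)\cdot y}{\|m\|}\Big)\enspace.
\]
The gradients in this formula have norm at most $\kappa$ and component at least one in the direction of $m$. So $g$ is a member of $\mathcal M_k$ composed with the orthogonal projection onto a $k$-dimensional subspace. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\big|F_{m,\sigma}(y)/\|m\|-g(y)\big|\le\kappa\bar\sigma\|y\|^2/(2d)\enspace.
\end{equation}
The family $\mathcal M_k$ is expanding by Proposition~\ref{prop:reduction}. Fix $n$ such that $\E[\log(\sigma_n/\sigma_0)]\ge2$ for all initial views in $\mathcal M_k$.

Let $Q=\sqrt{2F(m)}$, which lies between $\|m\|$ and $\sqrt\kappa\|m\|$. Put $u=\log(d\sigma/Q)$ and $W=Md\log Q+|u|$, with $M\ge1$ chosen below. With $\Delta=\log(Q_0/Q_n)\ge0$ we have
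\[
W_n-W_0\le-(Md-1)\Delta+Z,\qquad Z=\big|u_0+\log(\sigma_n/\sigma_0)\big|-|u_0|,\qquad|Z|\le n\log\alpha\enspace.
\]
We distinguish three cases, with a large constant $U\ge n\log\alpha$.

\emph{Small step size, $u_0\le-U$.} In the coordinates of the initial view, the first $n$ samples have norm at most $\alpha^n\sum_{t<n}\|z_t\|$, and the step sizes are at least $\alpha^{-n}$. By \eqref{eq:taylor} and Lemma~\ref{lem:basic}.2, the runs on $F$ and on $g$ agree for $n$ steps with probability tending to one as $U\to\infty$, uniformly in $d$. So $\E[Z]=-\E[\log(\sigma_n/\sigma_0)]\le-1$.

\emph{Large step size, $u_0\ge U$.} Let $F_i(m)=F(m)$. By strong convexity, a success requires $\nabla F_i(m)\cdot z/\|m\|\le-\bar\sigma\|z\|^2/(2d)$. The probability of this tends to zero as $\bar\sigma\to\infty$, uniformly in $d$. For large $U$ all $n$ steps thus fail with probability at least $0.9$, and $\E[Z]\le-\frac18n\log\alpha$.

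\emph{Moderate step size, $|u_0|<U$.} Now $\bar\sigma$ lies in a fixed interval $[s_1,s_2]$ with $s_1>0$. Let $\Lambda=1+\kappa+2\kappa s_2$, and let $v$ be the unit vector for $g$ within its subspace. With probability bounded below, the projection of $z$ lies within distance one of $-\Lambda v$ and the remaining part of $z$ has squared norm at most $2d$. For $d\ge(\Lambda+1)^2$, inequality \eqref{eq:taylor} then gives $F(m+\sigma z)\le F(m)-s_1\|m\|^2/d$. In the finitely many smaller dimensions, $\|m+\sigma z\|\le\|m\|/(2\sqrt\kappa)$ has probability bounded below. In either case $\Pr(\Delta\ge c/d)\ge c$ for a constant $c>0$.

Choose $M$ with $(M-1)c^2\ge n\log\alpha+1$. The variable $-(Md-1)\min\{\Delta,c/d\}+Z$ is an upper bound for $W_n-W_0$. It is at least $-Mc-n\log\alpha$, and in all three cases its mean is at most $-\min\{1,\frac18n\log\alpha\}$. Theorem~\ref{thm:AAG}, applied to $W_0,W_n,W_{2n},\dots$ with target $Md\log\epsilon$, proves the claim.
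\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polyhedral}]
\emph{The blow-ups.}
Let $g$ be $f$ or one of its tangent functions. Let $y_n\in L(g)^\perp$ with $\|y_n\|\to\infty$ and $y_n/\|y_n\|\to u$. On any fixed ball, $g_{y_n,1}=(g^u)_{y_n,1}$ for large $n$. The function $g^u$ is again a tangent function of $f$ at a nonzero point, and it has a larger axis than $g$. We project $y_n$ along this axis and repeat, passing to subsequences, until the points converge. This shows the following. If $f_{y_n,1}\to h$ and $\|y_n\|\to\infty$, then $h$ is a view of some $f^x$ with $x\ne0$, and along a subsequence
\begin{equation}\label{eq:exact}
f_{y_n,1}=h_{e_n,1}\text{ on any fixed ball for large }n,\qquad e_n\to0\enspace.
\end{equation}
If $y_n$ converges, then \eqref{eq:exact} is immediate.

So $\Bl(f)$ is the union of the finitely many families $\Or(f^x)$ with $x\neq0$, and $\Or(f^x)$ consists of views of tangent functions of $f^x$. A homogeneous view equals its own tangent function at the origin, hence it is a tangent function itself. Finally, $f^x$ is a ridge because $x\in L(f^x)$ and $f^x(x)=f(x)>0$. This identifies the ridges, and case 1 follows from Theorem~\ref{thm:main}.

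\emph{Traps.}
Call a blocking ridge $g$ a trap if $\Or_\infty(g)$ is expanding. By assumption a trap in $\Bl(f)$ has $p(g)<1/5$. By (I) and (II), all rates of $\Psi=2\log\rho-\log\sigma$ on $\X_g$ are negative. Since $\sigma\le e^\Psi$, inequality \eqref{eq:envelope} gives $b>0$ and $D$ such that every run on $g$ satisfies $\sigma_t\le e^{D-bt}\rho_0^2/\sigma_0$ for all $t$, with probability at least $3/4$. For large $D$, also $\|z_t\|\le D(t+1)$ for all $t$ with probability at least $3/4$. Hence there is a constant $C_g$ such that, with probability at least $1/2$, the step size decays geometrically, $m_t$ converges, and all samples stay within distance $C_g\rho_0^2/\sigma_0$ of $m_0$.

\emph{Recurrence.}
Assume case 2. Let $\mathcal G$ be the union of those $\Or(f^x)$, $x\ne0$, that are expanding. By Theorem~\ref{thm:corrector}, \eqref{eq:corrector}, and continuity, there is an open neighborhood $\mathcal U$ of $\mathcal G\times\{0\}$ in $\X_f$ on which $\log\sigma_t$, after a bounded correction, has uniformly positive drift. We may take $\mathcal U\subset\{s<1/(1+\alpha^{1/4})\}$. If a run on $f$ eventually stayed in $\mathcal U$, then $\sigma_t\to\infty$ by (M). Since $f(m_t)\le f(m_0)$, this would force $s_t\to1$. So almost surely the run is outside $\mathcal U$ infinitely often.

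Let $E$ be the event that $\sigma_t$ decays geometrically and $m_t$ has a nonzero limit. By L\'evy's zero-one law, it suffices to bound $\Pr(E)$ from below, uniformly over initial states outside $\mathcal U$ with $m\ne0$.

If $\sigma>f(m)$, then a success requires $\|m+\sigma z\|\le f(m)$ and has probability at most $0.8f(m)/\sigma$. With probability at least $\prod_{j\ge0}(1-0.8\alpha^{-j/4})>0$, all steps fail until $\sigma\le f(m)$. The state reached is outside $\mathcal U$. So we only need to treat states outside $\mathcal U$ with $s\le1/2$.

\emph{Entering a trap.}
Suppose that $\Pr(E)\to0$ along a sequence of such states. Pass to a limit $(h,s)\notin\mathcal U$ for which \eqref{eq:exact} holds. We find a point $y^*$ with $h(y^*)<0$ at which the tangent function of $h$ is a trap $g$. If $s>0$, then $h=f_{y,1}$ with $y\ne0$. By Proposition~\ref{prop:reduction} some $f^x$ is a trap, and we take $y^*=\lambda x-y$ with small $\lambda>0$. If $s=0$, then $h\notin\mathcal G$, so $h$ is a view of some $f^x$ for which $\Or(f^x)$ is not expanding. By Proposition~\ref{prop:reduction}, the tangent function of $h$ at some point is a trap. We move this point along the axis of $h$ until the value is negative.

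Fix a closed ball around $y^*$ on which $h=h(y^*)+g(\cdot-y^*)$ and $h<h(y^*)/2$. Choose $j$ so large that $(1+4C_g)\sigma^*$ is less than its radius, where $\sigma^*=\alpha^{1-j/4}$. By \eqref{eq:exact}, in suitable coordinates the $n$-th run starts in $(e_n,1)$, and its objective agrees with $h$ up to a constant on a large ball. With probability bounded below in $n$, the first sample lands within distance $\sigma^*$ of $y^*$ and is accepted. With probability at least $\omega^j$, the next $j$ steps fail. Then $\sigma=\sigma^*$, and $\rho\le2\sigma^*$ relative to the trap. With probability at least $1/2$, all further samples stay in the interior of the ball around $y^*$, and the run converges there with geometrically decaying step size. The limit is not optimal because $g$ is sloped. This contradicts $\Pr(E)\to0$ and proves case 2.

\emph{The decision procedure.}
We list the ridges $g=f^x$ and their axes. For each $g$ and $n$ consider, over all runs on $g$,
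\[
a_n(g)=\inf\E[\log(\sigma_n/\sigma_0)],\qquad b_n(g)=\sup\E[\Psi_n-\Psi_0]\enspace.
\]
These numbers can be computed to any precision. Indeed, Gaussian tail bounds and Lemma~\ref{lem:basic}.2 give an explicit modulus of continuity of both expectations in terms of $u$ and of the view on a bounded ball. They also give error bounds for numerical integration at a rational $Y_0$. A finite set of rational states whose pairs form a sufficiently fine net in $\X_g$ can be found by search, because the net property is a first-order statement over the reals and thus decidable by Tarski's theorem.

We compute all these numbers with increasing precision. We answer ``case 1'' once every $g$ has an $n$ with $a_n(g)>0$, and ``case 2'' once some $b_n(g)<0$. By Theorem~\ref{thm:corrector}, the first event occurs if and only if $\Bl(f)$ is expanding. The second implies $\E[\log\sigma_t]\to-\infty$ on $g$, so that $\Bl(f)$ is not expanding. It does occur in case 2, since then there is a trap.
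\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
1. The ridges are four linear functions, $|x_1|\pm ax_2$, and $\pm x_1+a|x_2|$. For $g=|x_1|\pm ax_2$ we have $g(y+z)-g(y)\le g(z)$ and $a\ge1$, so every step succeeds with probability at least $1/4$. For $g=\pm x_1+a|x_2|$ the family $\Or_\infty(g)$ consists of linear functions, so $p(g)$ exists. The density of $g(y+z)$ is at most $0.8/a<1/(\sqrt2\,\Gamma)$. Proposition~\ref{prop:steep} gives $\log\sigma_t\to-\infty$ almost surely. Partial sums of a stationary sequence that tend to infinity do so at least linearly \cite{Kes}. Hence $p(g)<1/5$, and Theorem~\ref{thm:polyhedral} applies.

2. On the half-space $x_1>0$ the norm equals $g(x)=x_1+\|x_\perp\|_1$. The $d-1$ summands of $\|(y+z)_\perp\|_1$ are independent. Uniformly in $y$, their variances are bounded below and their third absolute central moments are bounded. By the Berry--Esseen theorem, their sum falls into any unit interval with probability $O(d^{-1/2})$. After adding the first coordinate, $g(y+z)$ has density $O(d^{-1/2})$. So Proposition~\ref{prop:steep} applies for $d\ge C\,\Gamma^2$.

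Fix $0<\lambda<\|m_0\|_1$. With positive probability, one success followed by failures leads to a state with $m$ arbitrarily close to $(\lambda,0,\dots,0)$ and $\sigma$ arbitrarily small. For the run on $g$ from there, $\E[\sum_t\sigma_t\|z_t\|]$ is arbitrarily small. With positive probability this sum is less than $\lambda/2$. Then all samples stay in the half-space, the run coincides with the run on the norm, and it converges to a nonzero point.
\end{proof}

\end{document}
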